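\documentclass[11pt,reqno]{amsart}
\usepackage{times,amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\a{\alpha}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\MM{\mathcal{M}}
\def\NN{\mathcal{N}}
\DeclareMathOperator{\diam}{diam}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Packing numbers and the privacy-utility tradeoff in arbitrary norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Boedihardjo, Strohmer and Vershynin described the optimal accuracy under metric privacy by packing numbers and diameters of balls, provided that accuracy is measured in an ultrametric or in the privacy metric of a connected space. They asked whether this description survives for other pairs of metrics, up to logarithmic factors. We prove that it does for an arbitrary privacy metric and an arbitrary subset of any $d$-dimensional normed space. The loss is a power of $\log d$, and some logarithmic loss is necessary. For accuracy metrics of negative type, the loss is a power of the iterated logarithm of a packing number. For ultrametrics, we determine the accuracy within a factor of $12$ with no loss in the privacy parameter.
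\end{abstract}

\maketitle

\section{Introduction}

Releasing data under a privacy constraint involves two geometries. One says which inputs must be hard to tell apart. The other measures how far the released data are from the truth. The two may have little in common: the first might count changed records, while the second compares the values of a nonlinear, high-dimensional statistic. This paper asks how well packing numbers predict the best possible accuracy in such a situation.

We work in the framework of Boedihardjo, Strohmer and Vershynin \cite{BSV}, which is built on metric privacy \cite{CABP}. A {\em bimetric space} $(Z,\rho_1,\rho_2)$ is a set with a privacy metric $\rho_1$ and an accuracy metric $\rho_2$.

\begin{definition}[Privacy and accuracy]
A randomized map $\MM$ on $Z$ is {\em $\a$-private} if
$$
\P\{\MM(x)\in S\}\le e^{\a\rho_1(x,x')}\,\P\{\MM(x')\in S\}
$$
for all $x,x'\in Z$ and all measurable $S$. The {\em optimal accuracy} is
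$$
A(Z,\a)=\inf_{\MM}\sup_{x\in Z}\E\,\rho_2(\MM(x),x),
$$
where $\MM$ ranges over the $\a$-private maps from $Z$ to $Z$.
\end{definition}

A set is {\em $s$-separated} if its points are at mutual distances greater than $s$. We write $N(S,s)$ for the largest size of an $s$-separated subset of $S$, and $B(x,r)$ for a closed ball. A subscript indicates the metric. The letters $C,c$ and the symbol $\lesssim$ refer to positive absolute constants.

\begin{definition}[Entropic and diametric scales \cite{BSV}]
Set
\begin{align*}
s(Z,\a)&=\inf\{s>0:\ N_2(B_1(x,r),s)\le e^{\a r}\ \text{ for all } x\in Z,\ r>0\},\\
s_\circ(Z,\a)&=\inf\{s>0:\ \diam_2 B_1(x,r)\le e^{\a r}s\ \text{ for all } x\in Z,\ r>0\}.
\end{align*}
\end{definition}

By \cite[Theorems 3.1 and 3.2]{BSV}, every bimetric space satisfies
\begin{equation}\label{eq: lower}
A(Z,\a)\gtrsim s(Z,2\a)+s_\circ(Z,2\a).
\end{equation}
If $\rho_2$ is an ultrametric, then \cite[Theorem 5.1]{BSV} gives the converse
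\begin{equation}\label{eq: upper}
A(Z,\a)\lesssim s(Z,\a/3)+s_\circ(Z,\a/7).
\end{equation}
The same holds, even without $s_\circ$, if $\rho_1=\rho_2$ and $Z$ is connected \cite[Theorem 4.2]{BSV}. Question (iii) in \cite[Section 1.4]{BSV} asks how far this extends.

\begin{problem}\label{problem}
If logarithmic losses are allowed, is \eqref{eq: upper} true for general pairs of metrics?
\end{problem}

\subsection{State of the art}

For linear queries with Euclidean error, geometric lower bounds are known to be nearly optimal. Hardt and Talwar \cite{HT} proved this assuming the hyperplane conjecture, and Bhaskara, Dadush, Krishnaswamy and Talwar \cite{BDKT} removed the assumption. Nikolov, Talwar and Zhang \cite{NTZ} treated small databases and approximate privacy. Nikolov \cite{Nik} used random projections to release statistical queries. All these arguments rely on linearity. For synthetic data with Wasserstein error, rates that adapt to the packing numbers of the support were recently obtained in \cite{ZAYA}.

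For maps between general metric spaces, Kleinberg and Ligett \cite{KL} found a qualitative criterion for privacy to be compatible with accuracy. The standard quantitative tool is the exponential mechanism of McSherry and Talwar \cite{MT}, in the inverse sensitivity form studied by Asi and Duchi \cite{AD}. It converts robust estimators into private ones \cite{AUZ,HKMN}. For a general $d$-dimensional statistic, its guarantee involves the oscillation of the statistic on a ball of radius at least $d/\a$. Accordingly, the optimality result of \cite{AUZ} loses a factor of $d$. Afzali, Ashtiani and Smith \cite{AAS} study vector-valued statistics in a different model, in which the statistic is a black box that can be queried on subsets of the data.

\subsection{Our contributions}

Our main result solves Problem~\ref{problem} whenever accuracy is measured in a finite-dimensional norm.

\begin{theorem}[Normed spaces]\label{thm: main}
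Let $(Z,\rho_1,\rho_2)$ be a bimetric space. Suppose that $\rho_2(x,x')=\|F(x)-F(x')\|$ for some map $F$ from $Z$ to a $d$-dimensional normed space, and put $\ell=\lceil\log_2 (2d)\rceil$. Then for every $\a>0$,
$$
s(Z,2\a)+s_\circ(Z,2\a)\ \lesssim\ A(Z,\a)\ \lesssim\ \ell^5\, s\big(Z,c\a/\ell^3\big)+s_\circ(Z,\a/7).
$$
If the norm is Euclidean, both $\ell^5$ and $\ell^3$ can be replaced by $\ell^2$.
\end{theorem}

Nothing is assumed about $\rho_1$, the map $F$ or the norm. The set $Z$ may be nonconvex, disconnected or unbounded, and the loss does not depend on its size or on $\a$. A logarithmic loss inside the entropic scale is necessary, as the last example below shows.

The method also gives a bound that involves no dimension. A metric $\rho_2$ has {\em negative type} if $\sqrt{\rho_2}$ embeds isometrically into a Hilbert space. This class contains all ultrametrics and all subsets of $L_p$ for $1\le p\le2$.

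\begin{theorem}[Negative type]\label{thm: negative}
Suppose that $\rho_2$ has negative type. Let $\gamma>0$ be such that $N=N_2(Z,\gamma)$ is finite, and put $L=\ln\ln(16N)$. Then for every $\a>0$,
$$
A(Z,\a)\lesssim L^4\Big(\gamma+s\big(Z,c\a/L^2\big)\Big)+s_\circ(Z,\a/7).
$$
\end{theorem}

Even for ultrametrics, the ratio between the bounds \eqref{eq: upper} and \eqref{eq: lower} is unbounded. For two points at distance $1$ and large $\a$, these bounds are $e^{-\a/7}$ and $e^{-2\a}$. The gap disappears when the two scales are merged.

\begin{definition}[Weighted scale]\label{def: weighted}
Let $s_*(Z,\a)$ be the infimum of all $s>0$ such that
$$
\sum_{y\in\NN}\rho_2(x,y)\,e^{-\a\rho_1(x,y)}\le s
$$
whenever $\NN\subset Z$ is $s$-separated in $\rho_2$ and $x\in\NN$.
\end{definition}

\begin{theorem}[Ultrametric]\label{thm: ultra}
If $\rho_2$ is an ultrametric, then for every $\a>0$,
$$
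\tfrac14\, s_*(Z,\a)\le A(Z,\a)\le 3\,s_*(Z,\a).
$$
The lower bound holds in every bimetric space.
\end{theorem}

\subsection{Examples}

\begin{enumerate}
\item {\em Arbitrary statistics.} Let $Z=\Omega^n$ with the Hamming metric $\rho_1$, so that $\a$-privacy is pure differential privacy. Our proof does not need $F$ to be injective. Thus the upper bound in Theorem~\ref{thm: main} applies to every $d$-dimensional statistic and every error norm.

\item {\em Measures and functions} (Remark~\ref{rem: infinite}). Let $Z$ be any set of probability measures on $[0,1]^k$ with the $1$-Wasserstein metric, or any set of $1$-Lipschitz functions with the uniform metric. For every $\rho_1$ and $\gamma\in(0,1)$, the upper bound holds with $\ell=k\log_2(2/\gamma)$ and an extra term $\ell^5\gamma$.

\item {\em Products of Hamming spaces} (Theorem~\ref{thm: example} and Remark~\ref{rem: sharp}). In a $d$-dimensional normed space, \eqref{eq: upper} can fail by a power of $d$. Moreover, the factor $\ell^3$ in Theorem~\ref{thm: main} cannot be replaced by $o(\ell/\log\ell)$, whatever power of $\ell$ stands in front.
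\end{enumerate}

\subsection{Some open problems}

\begin{enumerate}[(i)]
\item We do not settle Problem~\ref{problem} for all metrics $\rho_2$. Does Theorem~\ref{thm: negative} hold without the negative type assumption, perhaps with larger powers of $L$?
\item What are the optimal powers of $\ell$ in Theorem~\ref{thm: main}?
\item Our mechanism uses a minimax argument over the whole input space. When can it be made computationally efficient?
\end{enumerate}

\subsection{Plan of the paper}

A bound on the entropic scale says that each privacy ball splits into few clusters of small $\rho_2$-diameter. The difficulty is that different balls may be split in incompatible ways. Section~\ref{s: background} collects background. In Section~\ref{s: width}, the core of the paper, we perturb a Euclidean-valued map so that all its clusters at a given scale have small Gaussian width. In Section~\ref{s: Euclid}, a random projection then labels distant clusters consistently, and we release these labels one scale at a time. In Section~\ref{s: norms}, we reduce general norms to the Euclidean case and prove Theorems~\ref{thm: main} and \ref{thm: negative}. Theorem~\ref{thm: ultra} is proved in Section~\ref{s: ultra}, and the examples are treated in Section~\ref{s: examples}.

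\section{Clustered maps and basic tools}\label{s: background}

In Sections~\ref{s: background}--\ref{s: norms} we put
$$
\ell=\lceil\log_2(2d)\rceil,\qquad \delta=e^{-5\ell}.
$$
The Euclidean norm is $|\cdot|$, and $\BB$ is its unit ball in $\R^d$. When a space carries a single metric $\rho$, privacy refers to that metric.

\subsection{Clustered maps}

\begin{definition}[Clustered map]
A map $f$ from a metric space $(X,\rho)$ to a normed space is {\em $\eta$-clustered} if every ball $B(x,r)$ can be partitioned into at most $e^r$ sets whose images have diameter at most $\eta$. We call these sets {\em clusters}.
\end{definition}

This property passes to subsets of $X$. Since $e^{1/2}<2$, it implies that
\begin{equation}\label{eq: one cluster}
\|f(x)-f(x')\|\le\eta\quad\text{whenever }\rho(x,x')\le 1/2.
\end{equation}

\subsection{Background on privacy}

Privacy parameters add under adaptive composition. They are not increased by post-processing or by using randomness that is independent of the input. We access the input only through the following form of the exponential mechanism \cite{MT,AD}.

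\begin{fact}[Selecting a set]\label{fact: select}
Let $S_1,\dots,S_m$ be nonempty subsets of a metric space, with union $S$, and let $\beta>0$. On input $x$, select $i$ with probability proportional to $e^{-\beta\rho(x,S_i)}$. This is $2\beta$-private, and
$$
\P\{\rho(x,S_i)>\rho(x,S)+t\}\le me^{-\beta t}\quad\text{for all } t>0.
$$
\end{fact}

\begin{proof}
Replacing $x$ by $x'$ changes each weight, and hence their sum, by a factor of at most $e^{\beta\rho(x,x')}$. The sum of the weights is at least $e^{-\beta\rho(x,S)}$.
\end{proof}

\subsection{Background on Gaussian vectors}

Let $g$ be a standard Gaussian vector in $\R^d$. The {\em Gaussian width} of a finite set $S\subset\R^d$ is $w(S)=\E\max_{z\in S}\ip gz$. It is invariant under translations. Mutual information, measured in nats, is denoted by $I$.

\begin{fact}[Gaussian estimates]\label{fact: Gauss}
\leavevmode
\begin{enumerate}[(a)]
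\item If $\theta$ is independent of $g$ and lies in a fixed ball of radius $1$, then $I(\theta;\theta+g/\sqrt R)\le R/2$.
\item For any random variable $T$, we have $\E\,|\E[g\mid T]|^2\le 2I(g;T)$.
\item For unit vectors $u_1,\dots,u_m$, we have $\E\max_i\ip g{u_i}^2\le 4\ln m+2$.
\end{enumerate}
\end{fact}

\begin{proof}
(a) Mutual information is at most the average relative entropy of the conditional law with respect to any fixed law. Use the law of $z+g/\sqrt R$, where $z$ is the center of the ball.

(b) A law with mean $z$ has relative entropy at least $|z|^2/2$ with respect to the law of $g$. This follows from the Donsker--Varadhan formula with the test function $\ip z\cdot$.

(c) Use Jensen's inequality and $\E\exp(\ip g{u_i}^2/4)=\sqrt2$.
\end{proof}

\begin{fact}[Random projections]\label{fact: projection}
Let $\Gamma$ be a $k\times d$ matrix with independent $N(0,1/k)$ entries. For any $z\in\R^d$ and any finite $S\subset b\BB$,
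$$
\P\{|\Gamma z|<|z|/2\}\le e^{-k/4},\qquad
\P\Big\{\max_{y\in S}|\Gamma y|>2b+w(S)/\sqrt k\Big\}\le e^{-k/2}.
$$
\end{fact}

\begin{proof}
The first inequality is Chernoff's bound for a chi-square variable. For the second, the Gaussian Chevet inequality \cite[Section 8.7]{V} gives $\E\max_S|\Gamma y|\le b+w(S)/\sqrt k$. The maximum is a $(b/\sqrt k)$-Lipschitz function of the standard Gaussian matrix $\sqrt k\,\Gamma$, so Gaussian concentration applies.
\end{proof}

\section{Reducing the Gaussian width of clusters}\label{s: width}

Throughout this section, $(X,\rho)$ is a finite metric space, $f:X\to\R^d$ is $1$-clustered in the Euclidean norm, and $r\ge1$. Call a nonempty set $Q\subset X$ {\em small} if $\diam Q\le2r$ and $\diam f(Q)\le1$. The image of a small set can have Gaussian width of order $\sqrt d$. We show that one perturbation of $f$ brings all these widths down to about $\sqrt r$.

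\begin{proposition}[Width reduction]\label{prop: width}
There is a map $h:X\to\R^d$ such that
$$
|h(v)-f(v)|\le200\,\ell\quad\text{and}\quad w(h(Q))\le200\,\ell\sqrt{\ell r}
$$
for all $v\in X$ and all small sets $Q$.
\end{proposition}

We derive this by duality from a statement about averages. Let $U$ be a random small set and let $V$ be a random point of $U$, with an arbitrary joint law. A random variable is {\em generated from $V$} if it is conditionally independent of $U$ given $V$. The next lemma makes a perturbation of $f(V)$ almost constant on $U$, at the price of revealing a little side information $W$.

\begin{lemma}[Localization]\label{lem: localization}
For every integer $j\ge0$ there is a pair $(W,\xi)$ generated from $V$, with $W$ a random vector and $\xi\in X$, such that $G=\E[f(\xi)\mid V,W]$ satisfies:
\begin{enumerate}[(a)]
\item $\rho(V,\xi)\le4r2^j$;
\item $\|f(\xi)-G\|_{L^2}\le8$;
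\item $\E\,|G-\E[G\mid U,W]|^2\le128\cdot2^{-j}$;
\item $I(V;W\mid U)\le12rj$;
\item $\|G-f(V)\|_{L^2}\le31j$.
\end{enumerate}
\end{lemma}

The variance in (c) decays geometrically, while the costs (d) and (e) grow only linearly. The proof uses two known ideas. One is to decompose a measure by observing it through a Gaussian channel, as in El Alaoui and Montanari's account of Eldan's stochastic localization \cite{EM}. The other is Ball's Markov type inequality for Hilbert space \cite{Ball}.

\begin{proof}
For $j=0$, take $W=0$ and $\xi=V$. Then (c) holds because $U$ is small. Now assume that $(W,\xi)$ and $G=G(V,W)$ have been constructed for some $j$. Put $n=2^{j+1}$ and $R=4rn$.

\smallskip
{\em Step 1. A random walk.}
Conditionally on $W$, let
$$
V_{-1},\,U_0,\,V_0,\,U_1,\,V_1,\,U_2,\,\dots
$$
be the Markov chain in which every pair $(U_t,V_{t-1})$ and $(U_t,V_t)$ has the conditional law of $(U,V)$ given $W$. It is stationary under shifts of $t$. We identify $(U_0,V_0)$ with $(U,V)$. For $t\ge0$, use fresh randomness to draw $\xi_t$ from the conditional law of $\xi$ given $(V,W)$, evaluated at $(V_t,W)$. Set
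$$
Y_t=f(\xi_t)+g_t/\sqrt R,\qquad G_t=\E[f(\xi_t)\mid V_0,W,Y_t],
$$
where the $g_t$ are independent standard Gaussian vectors.

By the Markov property, $(W,Y_t,\xi_t)$ is generated from $V$. Since $V_{t-1}$ and $V_t$ both lie in the small set $U_t$,
\begin{equation}\label{eq: range}
\rho(V_0,\xi_t)\le2rt+4r2^j\le R\quad\text{for }0\le t\le n.
\end{equation}
We will show that for some $t<n$, the pair $((W,Y_t),\xi_t)$ has the required properties for $j+1$. To find $t$, we follow the quantities
$$
i_t=I(\xi_t;Y_t\mid V_0,W),\qquad e_t=\E\,|f(\xi_t)-G_t|^2.
$$

{\em Step 2. The end of the walk.}
We claim that
\begin{equation}\label{eq: end}
i_n\le6rn,\qquad e_n\le64.
\end{equation}
For each $v$, fix a partition of $B(v,R)$ into at most $e^R$ clusters, and fix a point in the image of each cluster. Let $z_1,z_2,\dots$ be these points for $v=V_0$. By \eqref{eq: range}, the point $\xi_n$ lies in one of the clusters. Let $J$ be its index, so that $|f(\xi_n)-z_J|\le1$. The entropy of $J$ is at most $R$. The chain rule and Fact~\ref{fact: Gauss}(a) give
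$$
i_n\le R+I(\xi_n;Y_n\mid J,V_0,W)\le 3R/2=6rn.
$$

Next, let $\hat z$ be a point nearest to $Y_n$ among the $z_i$. Expanding the inequality $|Y_n-\hat z|^2\le|Y_n-z_J|^2$ gives $|\hat z-z_J|^2\le2\ip{Y_n-z_J}{\hat z-z_J}$. Hence
$$
|\hat z-z_J|\le2+\frac2{\sqrt R}\max_i|\ip{g_n}{u_i}|,
$$
where the $u_i$ are the directions of the nonzero vectors $z_i-z_J$. These directions are independent of $g_n$. Fact~\ref{fact: Gauss}(c) and $R\ge8$ yield $\|\hat z-f(\xi_n)\|_{L^2}\le3+2\sqrt5<8$. As $\hat z$ is a function of $(V_0,Y_n)$, the conditional expectation $G_n$ does at least as well. This proves \eqref{eq: end}.

\smallskip
{\em Step 3. The increments.}
We claim that for all $t\ge0$,
\begin{align}
I(V_0;Y_t\mid U_0,W)&\le i_{t+1}-i_t,\label{eq: info}\\
\E\,|G_t-\E[G_t\mid U_0,W,Y_t]|^2&\le e_{t+1}-e_t.\label{eq: var}
\end{align}
The pair $(\xi_t,Y_t)$ is independent of $U_0$ given $(V_0,W)$, and it is independent of $V_{-1}$ given $(U_0,W)$. Moreover, $Y_t$ is independent of $W$ and the chain given $\xi_t$. Thus the chain rule gives
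\begin{align*}
I(V_0;Y_t\mid U_0,W)+i_t&=I(\xi_t;Y_t\mid U_0,W)=I(\xi_t;Y_t\mid V_{-1},U_0,W)\\
&\le I(\xi_t,U_0;Y_t\mid V_{-1},W)=I(\xi_t;Y_t\mid V_{-1},W).
\end{align*}
The last term equals $i_{t+1}$ by stationarity, which proves \eqref{eq: info}.

The same independence relations show that $G_t=\E[f(\xi_t)\mid U_0,V_0,W,Y_t]$ and that
$$
\bar G_t:=\E[G_t\mid U_0,W,Y_t]=\E[f(\xi_t)\mid V_{-1},U_0,W,Y_t].
$$
By the Pythagorean theorem,
$$
e_t+\E|G_t-\bar G_t|^2=\E|f(\xi_t)-\bar G_t|^2
\le\E\,\big|f(\xi_t)-\E[f(\xi_t)\mid V_{-1},W,Y_t]\big|^2.
$$
The last term equals $e_{t+1}$, which proves \eqref{eq: var}.

\smallskip
{\em Step 4. Choosing the time.}
By Step 3, both sequences are nondecreasing. By \eqref{eq: end},
$$
\sum_{t=0}^{n-1}\Big(\frac{i_{t+1}-i_t}{6rn}+\frac{e_{t+1}-e_t}{64}\Big)\le2.
$$
So there is $t<n$ with $i_{t+1}-i_t\le12r$ and $e_{t+1}-e_t\le128/n$. Fix this $t$. For $j+1$, property (a) follows from \eqref{eq: range}, (b) from $e_t\le e_n$, (c) from \eqref{eq: var}, and (d) from \eqref{eq: info} and the chain rule.

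\smallskip
{\em Step 5. The displacement.}
Condition on $W$, and let $\Pi$ be the conditional expectation operator from functions of $V$ to functions of $U$. The transition operator of the chain $(V_t)$ is $P=\Pi^*\Pi$. Its spectrum lies in $[0,1]$, so $1-P^t\le t(1-P)$ as quadratic forms. Apply this to the coordinates of $G(\cdot,W)$ and average over $W$. By (c),
$$
\E|G(V_t,W)-G(V_0,W)|^2\le2t\,\E|G-\E[G\mid U,W]|^2\le512.
$$
Jensen's inequality and (b) now give
$$
\|G_t-G(V_0,W)\|_{L^2}\le\|f(\xi_t)-G(V_0,W)\|_{L^2}\le8+\sqrt{512}<31.
$$
This proves (e) for $j+1$.
\end{proof}

To pass from information to Gaussian width, we use the observation of Russo and Zou \cite{RZ} that mutual information controls selection bias.

\begin{proof}[Proof of Proposition~\ref{prop: width}]
A {\em test} $\tau$ is the law of a triple $(U,V,g)$, where $U$ is a small set, $V\in U$, and $g$ is a standard Gaussian vector independent of $U$. The point $V$ may depend on $g$. Tests form a convex set. Put $\kappa=\sqrt{\ell r}$. For a map $h$ from $X$ to the convex hull of $f(X)$, define
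$$
\Phi(h,\tau)=\E\ip g{h(V)}+\kappa\,\E|h(V)-f(V)|.
$$

Fix a test and apply Lemma~\ref{lem: localization} with $j=\ell$. Generate $W$ independently of $(U,g)$ given $V$. Put $h(v)=\E[G\mid V=v]$ on the support of $V$, and $h=f$ elsewhere. Then $\E|h(V)-f(V)|\le31\ell$. Let $\bar G=\E[G\mid U,W]$, and let $z_U$ be a point of $f(U)$ determined by $U$. Since $\E\ip g{z_U}=0$,
$$
\E\ip g{h(V)}=\E\ip gG=\E\ip g{G-\bar G}+\E\big\langle\E[g\mid U,W],\,\bar G-z_U\big\rangle.
$$
By (c), the first term is at most $\sqrt d\cdot\sqrt{128\cdot2^{-\ell}}\le8$. To bound the second, note that data processing and (d) give
$$
I(g;U,W)=I(g;W\mid U)\le I(V;W\mid U)\le12\kappa^2.
$$
Also, $\|\bar G-z_U\|_{L^2}\le\|G-z_U\|_{L^2}\le32\ell$ by (e). By Fact~\ref{fact: Gauss}(b) and the Cauchy--Schwarz inequality, the second term is at most $160\ell\kappa$. Altogether, $\Phi(h,\tau)\le200\ell\kappa$.

The maps $h$ form a compact convex set, on which $\Phi$ is continuous and convex. As a function of $\tau$, the quantity $\Phi$ is linear in the finitely many parameters $\P\{V=v\}$ and $\E[g\mathbf 1_{\{V=v\}}]$. By the minimax theorem \cite{Sion}, a single $h$ satisfies $\Phi(h,\tau)\le200\ell\kappa$ for all tests. The test with $U=\{v\}$ gives the first conclusion. The test in which $U=Q$ and $V$ maximizes $\ip g{h(\cdot)}$ on $Q$ gives the second.
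\end{proof}

\section{Upper bound on accuracy: Euclidean ball}\label{s: Euclid}

\begin{proposition}[Euclidean mechanism]\label{prop: Euclid}
Let $(X,\rho)$ be a finite metric space and $X'\subset X$. Let $f:X'\to\R^d$ be $\eta$-clustered in the Euclidean norm, with $|f|\le D\eta$ for some $D\ge1$. Then there is a $C\ell(\ell+\ln D)$-private map $\MM:X\to f(X')\cup\{0\}$ such that
$$
\P\{|\MM(x)-f(x)|>C\ell^2\eta\}\le2\ell\delta\quad\text{for all }x\in X'.
$$
\end{proposition}

Consider the graph that joins nearby points with distant images. Packing numbers bound its cliques, and we will need to color it. Cliques and fractional colorings of a related graph were used to study private learning in \cite{AMSY}.

\begin{lemma}[Coloring]\label{lem: coloring}
Let $(X,\rho)$ be finite, let $f:X\to\R^d$ be $1$-clustered in the Euclidean norm, and let $r\ge1$. There is a random partial coloring of $X$ with at most $e^{C\ell r}$ colors such that:
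\begin{enumerate}[(a)]
\item each point is colored with probability at least $1-\delta$;
\item if $v$ and $v'$ have the same color and $\rho(v,v')\le r$, then $|f(v)-f(v')|\le C\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $h$ from Proposition~\ref{prop: width}. Put $a=200\ell$ and $k=\lceil32\ell r\rceil$, and let $\Gamma$ be as in Fact~\ref{fact: projection}. Fix a maximal $a$-separated set $\Lambda\subset\R^k$. Let $\lambda(v)\in\Lambda$ be a point nearest to $\Gamma h(v)$. Give the points of $\Lambda$ independent uniform colors from a palette of size
$$
M=\lceil2e^r17^k/\delta\rceil\le e^{C\ell r}.
$$
The tentative color of $v$ is the color of $\lambda(v)$. Leave $v$ uncolored if some $v'\in B(v,r)$ with $|f(v)-f(v')|>23a$ has the same tentative color. Then (b) holds by construction.

To check (a), fix $v$. The clusters $Q_i$ of $B(v,r)$ are small sets. Choose $z_i\in h(Q_i)$. Then $h(Q_i)-z_i\subset3a\BB$ and $w(h(Q_i))\le a\sqrt k$. By Fact~\ref{fact: projection}, outside an event of probability $2e^{r-k/4}\le\delta/2$, we have for every $i$
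$$
\max_{v'\in Q_i}|\Gamma(h(v')-z_i)|\le7a,\qquad|\Gamma(z_i-h(v))|\ge\tfrac12|z_i-h(v)|.
$$
Fix such a $\Gamma$. The set $\lambda(Q_i)$ lies in a ball of radius $8a$, so it has at most $17^k$ points by volume comparison. Hence $\lambda$ takes at most $e^r17^k$ values on $B(v,r)$.

If $v'\in Q_i$ and $\lambda(v')=\lambda(v)$, then $|\Gamma(z_i-h(v))|\le9a$. Therefore $|z_i-h(v)|\le18a$ and $|f(v')-f(v)|\le23a$. So $v$ can be uncolored only if one of at most $e^r17^k$ other points of $\Lambda$ receives the color of $\lambda(v)$. This has probability at most $\delta/2$.
\end{proof}

The mechanism selects colors at the scales $2,4,8,\dots$ in turn. It need not find the true colors of the input. It is enough that the selected colors belong to some nearby point, which may change from one scale to the next.

\begin{proof}[Proof of Proposition~\ref{prop: Euclid}]
By scaling, assume that $\eta=1$. For $1\le j<\ell$, let $\chi_j$ be the coloring of $X'$ given by Lemma~\ref{lem: coloring} with $r=2^j$. Draw these colorings independently. Let $\chi_\ell$ color each $v\in X'$ by a point nearest to $f(v)$ in a fixed maximal $1$-separated subset of $D\BB$. It uses at most $(3D)^d$ colors. Thus the number $M_j$ of colors of $\chi_j$ satisfies $\ln M_j\lesssim2^j(\ell+\ln D)$ for all $j\le\ell$. Choose $\beta\lesssim\ell+\ln D$ so that
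$$
M_j\exp(-\beta2^{j-3})\le\delta\quad\text{for }j=1,\dots,\ell.
$$

Start with $S_0=X'$. At step $j$, use Fact~\ref{fact: select} to select $S_j$ among the nonempty intersections of $S_{j-1}$ with the color classes of $\chi_j$. If there are none, stop and output $0$. After the last step, output $f(v)$, where $v$ is the first point of $S_\ell$ in a fixed ordering. The colorings do not depend on the input, so this mechanism is $2\beta\ell$-private.

Let $x\in X'$, and let $v_j$ be the first point of $S_j$ nearest to $x$. In particular, $v_0=x$. The point $v_{j-1}$ is independent of $\chi_j$, so it is colored with probability at least $1-\delta$. If it is colored, Fact~\ref{fact: select} gives $\rho(x,v_j)\le\rho(x,v_{j-1})+2^{j-3}$ with probability at least $1-\delta$. Hence, with probability at least $1-2\ell\delta$, all steps are completed and
$$
\rho(x,v_j)\le2^{j-2}\quad\text{for }j=1,\dots,\ell.
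$$

On this event, $|f(x)-f(v_1)|\le1$ by \eqref{eq: one cluster}. For $1\le j<\ell$, the points $v_j$ and $v_{j+1}$ both lie in $S_j$, so they have the same $\chi_j$-color. Their distance is at most $2^{j-2}+2^{j-1}\le2^j$. Thus $|f(v_j)-f(v_{j+1})|\le C\ell$. Finally, the output is within $2$ of $f(v_\ell)$ by the definition of $\chi_\ell$. Adding these bounds completes the proof.
\end{proof}

\section{Upper bound on accuracy: general norms}\label{s: norms}

We prove the following normalized statement. The second moment is needed for Theorem~\ref{thm: negative}.

\begin{theorem}[Clustered maps]\label{thm: clustered}
Let $F$ be a $1$-clustered map from a metric space $(Z,\rho)$ to a $d$-dimensional normed space. Let $p\in\{1,2\}$ and $\a\ge C\ell^3$, and suppose that
$$
\|F(x)-F(x')\|^p\le\Delta e^{\a\rho(x,x')/7}\quad\text{for all }x,x'\in Z.
$$
Then there is an $\a$-private map $\MM:Z\to Z$ with countable range such that
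$$
\sup_{x\in Z}\E\|F(\MM(x))-F(x)\|^p\lesssim\ell^{5p}+\Delta.
$$
For the Euclidean norm, $\a\ge C\ell^2$ suffices and the bound is $\ell^{2p}+\Delta$.
\end{theorem}

A direct comparison with the Euclidean norm would cost a power of $d$. Instead, we split the current error into a part that is small in the given norm and a Euclidean remainder, and we estimate only the remainder. The next lemma shows that the remainder is a H\"older function of the input. H\"older maps into Hilbert space play a similar role in Naor's average John theorem \cite{Naor}.

\begin{lemma}[Euclidean remainder]\label{lem: remainder}
Let $K$ be the unit ball of a norm $\|\cdot\|$ on $\R^d$, and let $t\ge0$ and $T,m>0$. Let $\pi$ be the Euclidean projection onto $(t+T)K$, and put $\phi(z)=z-\pi(z)$. Then for all $z,z'\in tK+m\BB$,
$$
|\phi(z)|\le m,\qquad|\phi(z)-\phi(z')|^2\le\frac{m^2}{2T}\|z-z'\|.
$$
\end{lemma}

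\begin{proof}
Let $\|\cdot\|_*$ be the dual norm. The point $\pi(z)$ maximizes $\ip{\phi(z)}\cdot$ on $(t+T)K$. Therefore
$$
|\phi(z)|^2+(t+T)\|\phi(z)\|_*=\ip{\phi(z)}z\le t\|\phi(z)\|_*+m|\phi(z)|.
$$
This gives $|\phi(z)|\le m$ and $\|\phi(z)\|_*\le m^2/(4T)$. The same maximizing property shows that $\ip{\phi(z)-\phi(z')}{\pi(z)-\pi(z')}\ge0$. Hence
$$
|\phi(z)-\phi(z')|^2\le\ip{\phi(z)-\phi(z')}{z-z'}\le\frac{m^2}{2T}\|z-z'\|.\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: clustered}]
By John's theorem, we may identify the normed space with $\R^d$ so that $\|z\|\le|z|\le\sqrt d\,\|z\|$. In the Euclidean case we take $\|z\|=|z|$. Until Step 4, assume that $Z$ is finite. Let $x$ be the input.

\smallskip
{\em Step 1. A rough estimate.}
Partition $\R^d$ by a grid of cubes of side $d^{3/2}$ with a uniform random shift. The image of a cluster has extent at most $\sqrt d$ along each axis. So it meets at most $(1+1/d)^d\le e$ cubes in expectation. Call the nonempty preimages of the cubes {\em cells}. Then $B(x,r)$ meets at most $e^{r+1}$ cells in expectation.

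Select a cell $S$ by Fact~\ref{fact: select} with $\beta=\a/4$. This is $(\a/2)$-private. Let $y_0$ be the image of the first point of $S$, and put $\sigma=\rho(x,S)$. The cell containing $x$ has weight $1$, so a cell at distance $u$ is selected with probability at most $e^{-\a u/4}$. Group the cells according to $k/2<u\le(k+1)/2$. Since $1/4-1/7>1/10$ and $\a\ge C\ell$,
\begin{equation}\label{eq: tail}
\E\,e^{\a\sigma/7}\mathbf 1_{\{\sigma>1/2\}}\le\sum_{k\ge1}e^{1+(k+1)/2}e^{-\a k/20}\le\delta.
\end{equation}
Each cube has Euclidean diameter $d^2$, so we always have
\begin{equation}\label{eq: rough}
\|F(x)-y_0\|^p\lesssim d^4+\Delta e^{\a\sigma/7}.
\end{equation}
If $\sigma\le1/2$, then \eqref{eq: one cluster} gives $|F(x)-y_0|\le m_0:=2d^2$.

\smallskip
{\em Step 2. Refinement.}
Put $m_i=2^{-i}m_0$ and $T=C_1\ell^4$, where $C_1$ is a large absolute constant. For $i=0,\dots,2\ell-1$, given $y_i$, define
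$$
X_i=\{v\in Z:\ F(v)-y_i\in iTK+m_i\BB\}.
$$
For $v\in X_i$, put $f_i(v)=\phi(F(v)-y_i)$, where $\phi$ is the map of Lemma~\ref{lem: remainder} with $t=iT$. By that lemma, $|f_i|\le m_i$, and $f_i$ is $(m_i/\sqrt{2T})$-clustered in the Euclidean norm. Apply Proposition~\ref{prop: Euclid} to $f_i$ with $D=\sqrt{2T}$. Call its output $b_i$, and set $y_{i+1}=y_i+b_i$. Let $y=y_{2\ell}$.

Each round is $O(\ell^2)$-private. So the $2\ell$ rounds together are $(\a/2)$-private if the constant in the hypothesis $\a\ge C\ell^3$ is large enough.

Suppose that $x\in X_i$. With probability at least $1-2\ell\delta$,
$$
|b_i-f_i(x)|\le C\ell^2m_i/\sqrt{2T}\le m_{i+1},
$$
where the last inequality holds by the choice of $C_1$. In that case $x\in X_{i+1}$, because
$$
F(x)-y_{i+1}=\pi(F(x)-y_i)+(f_i(x)-b_i)\in(i+1)TK+m_{i+1}\BB.
$$
Note that $m_{2\ell}\le1$. Thus, given $\sigma\le1/2$, with probability at least $1-4\ell^2\delta$ we have
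\begin{equation}\label{eq: fine}
\|F(x)-y\|\le2\ell T+1\lesssim\ell^5.
\end{equation}
Since $|b_i|\le m_i$, we always have $\|y-y_0\|\le2m_0$.

In the Euclidean case, one round is enough. Apply Proposition~\ref{prop: Euclid} to $F-y_0$ on $X_0$ with $\eta=1$ and $D=m_0$, and add its output to $y_0$. This is $O(\ell^2)$-private and gives \eqref{eq: fine} with $\ell^2$ in place of $\ell^5$.

\smallskip
{\em Step 3. The expected error.}
Combining \eqref{eq: tail}, \eqref{eq: rough} and \eqref{eq: fine}, we get
$$
\E\|F(x)-y\|^p\lesssim\ell^{5p}+d^4\ell^2\delta+(d^4+\Delta)\delta\lesssim\ell^{5p}+\Delta,
$$
since $d^4\le e^{3\ell}$. In the Euclidean case, $\ell^{5p}$ becomes $\ell^{2p}$.

\smallskip
{\em Step 4. General $Z$.}
Choose a maximal set $\NN\subset Z$ whose points have images at mutual distances greater than $1$. Only finitely many of these images lie in any bounded set, so $\NN$ is countable. For a finite $X\subset Z$, run the mechanism above on $X$ and output a point $z\in\NN$ whose image is nearest to $y$. Then $\|F(z)-F(x)\|\le2\|y-F(x)\|+1$.

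Let $P_X(x,z)$ be the probability of output $z$ on input $x$, and set it to zero if $x\notin X$. Order the finite sets $X$ by inclusion. By compactness of $[0,1]^{Z\times\NN}$, a subnet of $(P_X)$ converges pointwise to some $P$. The privacy inequalities pass to the limit. So does the moment bound, as one sees from finite partial sums. For fixed $x$, the moment bound also shows that the laws $P_X(x,\cdot)$ with $X\ni x$ are uniformly tight. Hence $P(x,\cdot)$ is a probability distribution, and $P$ defines the required mechanism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main}]
The lower bound is \eqref{eq: lower}. For the upper bound we prove slightly more. If $\rho_2(x,x')$ and $\|F(x)-F(x')\|$ differ by at most $\gamma\ge0$ for all $x,x'$, then
\begin{equation}\label{eq: approximate}
A(Z,\a)\lesssim\ell^5\big(\gamma+s(Z,c\a/\ell^3)\big)+s_\circ(Z,\a/7).
\end{equation}
We may assume that the right side is finite. Put $\beta=c\a/\ell^3$ and $\rho=\beta\rho_1$. Take any $s>\max\{\gamma,s(Z,\beta)\}$ and $s'>s_\circ(Z,\a/7)$.

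In a $\rho$-ball of radius $r$, a maximal $s$-separated set for $\rho_2$ has at most $e^r$ points. The $\rho_2$-balls of radius $s$ around these points cover it. So it splits into at most $e^r$ sets of $\rho_2$-diameter at most $2s$. Thus $F/(3s)$ is $1$-clustered. Apply Theorem~\ref{thm: clustered} with $p=1$, privacy parameter $\a/\beta=\ell^3/c$, and $\Delta=(s'+\gamma)/(3s)$. The resulting mechanism is $\a$-private for $\rho_1$, and its expected error is $O(\ell^5s+s')$. Take the infimum over $s$ and $s'$. The Euclidean case is the same, with $\beta=c\a/\ell^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: negative}]
Put $\beta=c\a/L^2$, and choose $\rho$, $s$ and $s'$ as in the previous proof. Rescale $\rho_2$ so that $s=1$. A maximal $1$-separated set $\NN\subset Z$ has at most $N$ points. Apply the Johnson--Lindenstrauss lemma \cite{JL} to the Euclidean metric $\sqrt{\rho_2}$ on $\NN$. It gives a map $F:\NN\to\R^d$ with $d\lesssim\ln(2N)$ and
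$$
\rho_2(y,y')/8\le|F(y)-F(y')|^2\le\rho_2(y,y')/4\quad\text{for }y,y'\in\NN.
$$
In particular, $\ell\lesssim L$. Extend $F$ to $Z$ by giving each point the value of a nearest point of $\NN$. Then
$$
\frac{\rho_2(x,x')-2}8\le|F(x)-F(x')|^2\le\frac{\rho_2(x,x')+2}4\quad\text{for }x,x'\in Z.
$$
By the upper estimate, $F$ is $1$-clustered, and the Euclidean case of Theorem~\ref{thm: clustered} applies with $p=2$ and $\Delta=1+s'$. By the lower estimate, the expected $\rho_2$-error is $O(L^4+s')$. Undo the scaling and take the infimum over $s$ and $s'$.
\end{proof}

\section{Two-sided bound on accuracy: ultrametric}\label{s: ultra}

The lower bound refines the packing argument of \cite{HT,BSV}. The upper bound uses distances to ultrametric balls, as in \cite[Section 5]{BSV}. We avoid normalizing the weights, since that would cost part of the privacy budget.

\begin{proof}[Proof of Theorem~\ref{thm: ultra}]
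Let $\MM$ be $\a$-private with expected error at most $a>0$ on every input. Let $\NN$ be $4a$-separated and $x\in\NN$. The balls $B_2(y,2a)$, $y\in\NN$, are disjoint. By Markov's inequality and privacy, $\MM(x)$ lies in $B_2(y,2a)$ with probability at least $e^{-\a\rho_1(x,y)}/2$. When this happens, its error is at least $\rho_2(x,y)/2$. Summing over $y$ gives
$$
\sum_{y\in\NN}\rho_2(x,y)e^{-\a\rho_1(x,y)}\le4a.
$$
Thus $s_*(Z,\a)\le4a$, which proves the lower bound.

Now let $\rho_2$ be an ultrametric, and let $s$ satisfy the condition in Definition~\ref{def: weighted}. The closed $\rho_2$-balls of radius $2s$ partition $Z$ into cells. The distance between points of different cells exceeds $2s$ and depends only on the cells. Apply the condition to the set consisting of $x$ and one point from each other cell, chosen to nearly minimize the $\rho_1$-distance to $x$. In the limit we obtain
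\begin{equation}\label{eq: cells}
\sum_{S\not\ni x}\rho_2(x,S)e^{-\a\rho_1(x,S)}\le s,\qquad
\theta(x):=\sum_{S\not\ni x}e^{-\a\rho_1(x,S)}\le\frac12.
\end{equation}
On input $x$, select a cell $S\not\ni x$ with probability $P_x(S)=e^{-\a\rho_1(x,S)}$, and select the cell of $x$ with probability $1-\theta(x)$. Output a fixed point of the selected cell. By \eqref{eq: cells}, the expected error is at most $2s+s$.

It remains to check that $P_x(S)\le e^uP_{x'}(S)$, where $u=\a\rho_1(x,x')$. There are four cases.

1. If neither point is in $S$, use the triangle inequality.

2. If only $x$ is in $S$, then $P_{x'}(S)\ge e^{-u}$.

3. If only $x'$ is in $S$, then $P_x(S)\le1/2\le P_{x'}(S)$.

4. If both are in $S$, then $\theta(x)\ge e^{-u}\theta(x')$, and so
$$
e^uP_{x'}(S)-P_x(S)\ge e^u-1-\theta(x')(e^u-e^{-u})\ge\cosh u-1\ge0.\qedhere
$$
\end{proof}

\section{Examples}\label{s: examples}

\begin{remark}[Measures and functions]\label{rem: infinite}
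Equip $[0,1]^k$ with the $\ell_\infty$ metric, and let $\gamma\in(0,1)$. There is a grid of at most $(2/\gamma)^k$ points that comes within $\gamma/2$ of every point of the cube. Moving mass to the nearest grid point changes $1$-Wasserstein distances by at most $\gamma$. On measures supported by the grid, this distance is induced by a norm. Similarly, restricting $1$-Lipschitz functions to the grid changes their uniform distances by at most $\gamma$. In both cases, \eqref{eq: approximate} applies with $d\le(2/\gamma)^k$, for any privacy metric.
\end{remark}

In the next example, several components become visible to packing numbers at very different radii, while a mechanism must pay for all of them at once.

\begin{theorem}[Products of Hamming spaces]\label{thm: example}
Let $k\ge1$ and $L\ge2$ be integers. There are a finite bimetric space $Z$ and $\a>0$ such that $\rho_2\le\rho_1$, the metric $\rho_2$ is induced by a norm in dimension at most $256L^{2k}$, and
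$$
A(Z,\a)\ge\frac14,\qquad s(Z,24\a/k)\le\frac1L,\qquad s_\circ(Z,24\a/k)\le\frac1L.
$$
\end{theorem}

\begin{proof}
Put $n_j=L^j$, $q=128L^k$ and $\a=(k/4)\ln q$. Let $Z=\prod_{j=1}^k\{1,\dots,q\}^{n_j}$. Writing $H_j$ for the Hamming distance in block $j$, set
$$
\rho_1=\max_jH_j,\qquad\rho_2=\max_jH_j/n_j.
$$
Encode each symbol by a coordinate vector of $\R^q$. Then $\rho_2$ is induced by the norm $\max_j\|z_j\|_1/(2n_j)$ in dimension $q\sum_jn_j\le256L^{2k}$.

Consider a ball $B_1(x,r)$. The blocks with $n_j\le r$ have at most $2r$ coordinates in total. At most two blocks have $r<n_j<2Lr$, and each of them takes at most $(n_jq)^r\le q^{2r}$ values on the ball. Two points of the ball that agree on all these blocks are at $\rho_2$-distance at most $1/L$. Therefore
$$
N_2(B_1(x,r),1/L)\le q^{6r}.
$$
Also, $\diam_2B_1(x,r)\le2r/L\le q^{6r}/L$. Since $6\ln q=24\a/k$, the bounds on the two scales follow.

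Let $\MM$ be $\a$-private, and let $x$ be uniform in $Z$. Independently mark one uniformly random coordinate in each block. Let $x'$ be obtained from $x$ by setting the marked coordinates to $1$, so that $\rho_1(x,x')\le1$. Given the marked positions, $\MM(x')$ is independent of the marked symbols of $x$. Hence it gets at least $k/2$ of them right with probability at most $2^kq^{-k/2}$. By privacy, the same probability for $\MM(x)$ is at most $2^kq^{-k/4}\le1/2$.

So $\MM(x)$ is wrong in at least $k/4$ marked coordinates on average. This average equals $\sum_j\E H_j(\MM(x),x)/n_j$, which is at most $k\,\E\rho_2(\MM(x),x)$. Thus $A(Z,\a)\ge1/4$.
\end{proof}

\begin{remark}[The logarithmic loss]\label{rem: sharp}
Both scales are nonincreasing in $\a$. Taking $k=168$ and $L\to\infty$ shows that \eqref{eq: upper} can fail by a factor of order $d^{1/336}$ in dimension $d$. More generally, fix $b\ge1$ and suppose that
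$$
A(Z,\a)\le(\ln d)^b\big(s(Z,\a/K)+s_\circ(Z,\a/7)\big)
$$
holds for all $\a$ whenever $\rho_2$ is induced by a $d$-dimensional norm. Take $L=\lceil9(\ln d)^b\rceil$ and the largest $k$ with $256L^{2k}\le d$. For large $d$ we have $k\ge168$, and Theorem~\ref{thm: example} forces
$$
K>\frac k{24}\gtrsim\frac{\ln d}{b\ln\ln d}.
$$
\end{remark}

\end{document}
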